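# A Steepest-Descent Lower Bound for Woźniakowski's Conjugate-Gradient Algorithms with Nonnegative Coefficients under Worst-Case Roundoff

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Woźniakowski (1980) introduced a class Φ of conjugate-gradient algorithms in which a steepest-descent step with a recomputed residual is followed by an extrapolation. The extrapolation coefficient may be chosen with great freedom. He conjectured that some conjugate-gradient algorithm keeps the Chebyshev rate until the relative error is of order $\zeta\kappa$, where $\zeta$ is the unit roundoff and $\kappa$ is the condition number. We prove that no algorithm from Φ with nonnegative extrapolation coefficients does so with a constant polynomial in the dimension, if the product $Ax$ is only assumed to be backward stable.

Let $M\ge M_0$ and $\kappa\ge M^a$ be powers of two with $\zeta\kappa\le 1/(4M)$, where $a$ and $M_0$ are large absolute constants. We construct one system of order $O(\log^2M)$, one starting vector with relative error about $M\zeta\kappa$, and one backward stable procedure for $Ax$, for which every such algorithm needs more than $\kappa/M^a$ steps to halve the error. Since $17\kappa$ steps suffice, the order $\kappa$ is exact for fixed $M$.

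## 1. INTRODUCTION

We consider a system $Ax=b$ with a real symmetric positive definite matrix of order $n$, condition number $\kappa$ and solution $\alpha$. Woźniakowski [12] analyzed a class Φ of floating-point implementations of the conjugate-gradient (cg) iteration. Each step computes the residual from its definition, makes a steepest-descent step, and then extrapolates along the line through the previous iterate. Any extrapolation coefficient between zero and twice the optimal one is allowed.

He proved that every algorithm from Φ eventually has a relative error of order at most $\zeta\kappa^{3/2}$. He also conjectured [12, Conjecture 5.1] that some cg algorithm satisfies, for all $k$,

$$
\|x_k-\alpha\|_A\le\max\Big\{C(n)\,\zeta\kappa\|\alpha\|_A,\ 2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|x_0-\alpha\|_A\Big\}.\tag{1.1}
$$

The analysis in [12] gains nothing from the extrapolation, so it guarantees only the speed of steepest descent. One may hope that a good choice of the coefficient, perhaps with restarts or overrelaxation, gives an algorithm from Φ which satisfies (1.1).

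We show that this is impossible in the subclass $\Phi_+$ of algorithms whose coefficients are nonnegative, as they are in the exact cg iteration. Let $M\ge M_0$ and $\kappa\ge M^a$ be powers of two with $\zeta\kappa\le1/(4M)$. We give an example of order $O(\log^2M)$ in which the initial relative error is at most $1.01M\zeta\kappa$, and every algorithm from $\Phi_+$ has

$$
\|x_k-\alpha\|_A\ge\tfrac23M\zeta\kappa\|\alpha\|_A\qquad\text{for }0\le k\le\kappa/M^a.\tag{1.2}
$$

The example does not depend on the algorithm, and the coefficients may be chosen with full knowledge of $A$, $\alpha$ and all rounding errors. Thus, for fixed $M$, the best algorithm from $\Phi_+$ improves on steepest descent in this example by at most a factor independent of $\kappa$.

As in [12], the matrix is given by a backward stable procedure for $Ax$. Our procedure is deterministic, and its errors are designed to be unfavorable. All other operations are ordinary floating-point operations. The constants $a$ and $M_0$ are large, so the result is asymptotic. It does not decide (1.1) for algorithms outside $\Phi_+$.

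Earlier work answers different questions. Bollen [1] showed that the gradient algorithm attains a backward error of order $\zeta$. Greenbaum [2] described the convergence of perturbed cg recurrences by means of small intervals around the eigenvalues. Gutknecht and Strakoš [3] studied the attainable accuracy of three-term recurrences with updated residuals. Sinha [9] found a floating-point cycle of steepest descent at $\zeta\kappa=8$; in our example $\zeta\kappa$ may be arbitrarily small.

It is also known that cg methods can be as slow as steepest descent with a variable preconditioner [4] or on nonquadratic functions [5], and that momentum methods with constant coefficients trade speed against amplification of random noise [6]. The closest lower bound we know is that of Vasin and Gasnikov [10], which also uses rotations in invariant planes and potential theory. For relative gradient errors of size $\delta$, it gives order $\kappa^{\pi/(2\pi-2\arcsin\delta)}$ steps for all linear-span methods, in a dimension proportional to the number of steps. This exponent tends to $\frac12$ as $\delta\to0$. Our class is narrower, but the exponent in (1.2) is $1$ for every fixed $M$, and the dimension does not depend on $\kappa$.

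Section 2 defines the algorithms. Section 3 analyzes one step and gives an upper bound. Section 4 proves a polynomial inequality of a type introduced by Musco, Musco and Sidford [7]. Section 5 contains the example and the proof of (1.2). The last section discusses the scope of the result.

## 2. THE CLASSES Φ AND Φ₊

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_A^2=(Ax,x)$. The arithmetic fl is binary with rounding to nearest, and there is no overflow or underflow. The matrix is given by a procedure $\mathcal A$ which maps machine vectors to machine vectors and satisfies

$$
\|\mathcal A(x)-Ax\|\le C_1\zeta\|A\|\,\|x\|.\tag{2.1}
$$

This is the hypothesis on the product made in [12, (3.3)]. An inner product $(x,y)$ is computed with an error of at most $C_2\zeta\|x\|\|y\|$, where $C_2\le2n$. The usual summation has this property when $n\zeta\le\frac12$. Put $K=1+C_1+C_2$.

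**ALGORITHM 2.1.** Given $x_0$, set $x_{-1}=x_0$. For $k=0,1,\dots$:

(i) Compute $\tilde r_k=\mathrm{fl}(\mathcal A(x_k)-b)$. If $\|\tilde r_k\|\le C_1\zeta\|A\|\|x_k\|$, stop and let all later iterates equal $x_k$.

(ii) Compute
$$c_k=\mathrm{fl}\Big(\frac{(\tilde r_k,\tilde r_k)}{(\tilde r_k,\mathcal A(\tilde r_k))}\Big),\qquad z_k=\mathrm{fl}(x_k-c_k\tilde r_k).$$

(iii) Compute $y_k=\mathrm{fl}(x_{k-1}-z_k)$, choose $u_k$, and compute $x_{k+1}=\mathrm{fl}(z_k-u_ky_k)$.

We take $u_k=0$ if $k=0$ or $y_k=0$. The algorithm belongs to Φ if in all other cases

$$
u_k=\theta_ku_k^*,\qquad 0\le\theta_k\le2,\qquad u_k^*=\frac{(y_k,A(z_k-\alpha))}{(y_k,Ay_k)}.\tag{2.2}
$$

This says precisely that $\|z_k-u_ky_k-\alpha\|_A\le\|z_k-\alpha\|_A$. The algorithm belongs to $\Phi_+$ if, in addition, $u_k\ge0$ for all $k$. Nothing else is assumed about the choice of $u_k$.

In exact arithmetic, $u_k=u_k^*$ gives the cg iteration in the parallel-tangents form of [8], and then $u_k^*\ge0$. Any algorithm from Φ becomes one from $\Phi_+$ if negative coefficients are replaced by zero.

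We write $r_k=Ax_k-b$ for the exact residual of the computed iterate. The letters $C$ and $C'$ denote absolute constants whose values may change.

## 3. ROUNDOFF-ERROR ANALYSIS OF ONE STEP

This section adapts to Φ the kind of descent argument used by Bollen [1]. We claim no novelty for it, but we need its precise form. The estimates are homogeneous, so we assume $\|A\|=1$. Define

$$
F(e)=\|e\|_A^2-\tfrac12\|Ae\|^2,\qquad\text{so that}\qquad \tfrac12\|e\|_A^2\le F(e)\le\|e\|_A^2 .
$$

**LEMMA 3.1.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that $K\zeta\kappa\le\varepsilon_0$ and $K\zeta\|\alpha\|<\varepsilon_0\|r_k\|$. Then an algorithm from Φ does not stop at step $k$, and*

$$
c_k\ge\frac{\|\tilde r_k\|^2}{2\|\tilde r_k\|_A^2}\ge\frac12,\tag{3.1}
$$

$$
F(x_k-\alpha)-F(x_{k+1}-\alpha)\ge\tfrac14\big(c_k\|r_k\|^2+\|r_{k+1}\|^2\big).\tag{3.2}
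$$

*Proof.* Let $\rho=\|r_k\|$ and $f(x)=\|x-\alpha\|_A^2$. Every $x$ with $f(x)\le f(x_k)$ satisfies

$$
\|x-\alpha\|\le\kappa\rho,\qquad K\zeta\|x\|\le2\varepsilon_0\rho.\tag{3.3}
$$

Hence $\|\tilde r_k-r_k\|=O(\varepsilon_0)\rho$, and the stopping test fails. The numerator and denominator of $c_k$ have relative errors $O(K\zeta\kappa)$. Thus

$$
c_k=(1+O(\varepsilon_0))\,\|\tilde r_k\|^2/\|\tilde r_k\|_A^2,\qquad 1-O(\varepsilon_0)\le c_k\le2\kappa,
$$

which gives (3.1).

Next, $z_k=x_k-c_k\tilde r_k+\delta z$ with $\|\delta z\|\le\zeta\|x_k\|+3\zeta c_k\|\tilde r_k\|=O(\varepsilon_0)\rho$. Therefore

$$
f(x_k)-f(z_k)=2(r_k,c_k\tilde r_k-\delta z)-\|c_k\tilde r_k-\delta z\|_A^2=(1+O(\varepsilon_0))c_k\rho^2 .
$$

Put $\bar x=z_k-u_ky_k$. By (2.2), $f(\bar x)\le f(z_k)\le f(x_k)$. So (3.3) applies to $z_k$ and $\bar x$, and $\|u_ky_k\|\le2\kappa\rho$. It follows that

$$
\|x_{k+1}-\bar x\|\le\zeta\|\bar x\|+2\zeta\|u_ky_k\|=O(\varepsilon_0)\rho,
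$$

$$
f(x_{k+1})-f(\bar x)\le2(r_{k+1},x_{k+1}-\bar x)\le O(\varepsilon_0)(\rho^2+\|r_{k+1}\|^2).
$$

The left side of (3.2) equals $f(x_k)-f(x_{k+1})-\frac12\rho^2+\frac12\|r_{k+1}\|^2$. By these estimates it is at least $(\frac12-O(\varepsilon_0))(c_k\rho^2+\|r_{k+1}\|^2)$. It remains to take $\varepsilon_0$ small. ∎

Since $\|r_k\|^2\ge F(x_k-\alpha)/\kappa$, each step covered by the lemma multiplies $F$ by at most $1-1/(8\kappa)$. At a step which is not covered, $\|r_k\|\le\varepsilon_0^{-1}K\zeta\|\alpha\|$. We also have $\|x_k-\alpha\|_A\le\sqrt\kappa\|r_k\|$, $\|\alpha\|\le\sqrt\kappa\|\alpha\|_A$ and $2e^{-17/8}<\frac14$. This proves the following bound.

**THEOREM 3.1.** *If $K\zeta\kappa\le\varepsilon_0$, then for every algorithm from Φ there is a $k\le\lceil17\kappa\rceil$ such that*

$$
\|x_k-\alpha\|_A\le\max\big\{\tfrac12\|x_0-\alpha\|_A,\ \varepsilon_0^{-1}K\zeta\kappa\|\alpha\|_A\big\}.
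$$

## 4. A POLYNOMIAL INEQUALITY

We need to bound a polynomial at the origin by its values on a few very short intervals. Musco, Musco and Sidford [7] showed that polylogarithmically many short intervals can force a degree which is a fixed power of the condition number. Our application requires a power close to the Chebyshev value $\frac12$.

**LEMMA 4.1.** *There are absolute constants $h_0>0$ and $C$ such that the following holds for all sufficiently small $w>0$. Put*

$$
h=\frac{h_0}{\log(1/w)},\qquad\lambda_i=e^{-ih},\qquad I_i=[\lambda_ie^{-w},\lambda_i].
$$

*If $t\ge1$ and $G$ is a polynomial of degree at most $t$, then*

$$
|G(0)|\le C\max\big\{|G(\lambda)|:\ \lambda\in I_i,\ i\ge0,\ \lambda_i>(2t)^{-2.04}\big\}.\tag{4.1}
$$

*Proof.* Let $\beta=1/2.04<\frac12$. We use the classical Mellin integral

$$
\int_0^\infty\log|1-\lambda/\rho|\,\lambda^{-\beta-1}d\lambda=\sigma\rho^{-\beta},\qquad\sigma=\frac\pi\beta\cot\pi\beta>0,\quad\rho>0.\tag{4.2}
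$$

Assume $w\le h\le\frac14$. For each integer $i$, move the mass which $\lambda^{-\beta-1}d\lambda$ gives to the cell $[\lambda_{i+1},\lambda_i]$ onto $I_i$, uniformly in $\log\lambda$. Call the resulting measure $\nu_i$.

We estimate how this changes (4.2). In the variable $s=\log(\lambda/\rho)$ the cells have length $h$, the measure is $\rho^{-\beta}e^{-\beta s}ds$, and the integrand is $\psi(s)=\log|1-e^s|$. On a cell at distance at least $h$ from $s=0$, the function $|\psi'(s)|=|1-e^{-s}|^{-1}$ varies by a bounded factor. Such cells contribute a total change of at most

$$
C\rho^{-\beta}h\int_{|s|\ge h}\frac{e^{-\beta s}}{|1-e^{-s}|}\,ds\le C'\rho^{-\beta}h\log\frac1h .
$$

The other cells lie in $|s|\le2h$ and have total mass at most $C\rho^{-\beta}h$. There the mean of $|\psi|$ over any interval of length at least $w$ is at most $C\log(1/w)$. The whole change is therefore at most $Ch_0\rho^{-\beta}$. We fix $h_0$ so small that

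$$
\sum_{i\in\mathbb Z}\int\log|1-\lambda/\rho|\,d\nu_i\ge\tfrac12\sigma\rho^{-\beta}.
$$

The terms with $i<0$ sum to at most

$$
\int_1^\infty\log(1+e\lambda/\rho)\,\lambda^{-\beta-1}d\lambda\le C\big(1+\log^+(1/\rho)\big).
$$

Hence the terms with $i\ge0$ sum to at least $-C'$, uniformly in $\rho$.

Let $m$ be the last index with $\lambda_m>(2t)^{-1/\beta}$, and let $\nu=\nu_0+\dots+\nu_m$. If $\lambda_{m+1}\le2\rho$, the terms with $i>m$ are nonpositive. Otherwise the integrand is nonnegative on the support of $\nu$. In both cases

$$
\int\log|1-\lambda/\rho|\,d\nu\ge-C'.\tag{4.3}
$$

We may assume $G(0)\ne0$. For each root $z$ of $G$ and each $\lambda>0$ we have $|1-\lambda/z|\ge\big|1-\lambda/|z|\big|$. So (4.3) gives $\int\log|G/G(0)|\,d\nu\ge-C't$. The mass of $\nu$ is $(\lambda_{m+1}^{-\beta}-1)/\beta\ge t$. Thus the maximum of $|G|$ on the support of $\nu$ is at least $e^{-C'}|G(0)|$. ∎

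## 5. A LOWER BOUND FOR THE CLASS Φ₊

The construction uses a large absolute integer $p$, which is fixed in the proof of Lemma 5.3. We put $a=5p$ and then take $M_0$ sufficiently large in terms of $p$. Throughout this section $M$ and $\kappa$ are powers of two such that

$$
M\ge M_0,\qquad\kappa\ge M^a,\qquad\zeta\kappa\le\frac1{4M}.\tag{5.1}
$$

**EXAMPLE 5.1.** Let $H=M^p$, and take $w=H^{-5}$ in Lemma 4.1. Let $1=\lambda_0>\dots>\lambda_{N-1}$ be those $\lambda_i$, $i\ge0$, which exceed $(2H)^{-2.04}$. Put $n=2N+1$, so that $n=O(\log^2M)$.

Write a vector of $\mathbb R^n$ as $x=(x^{(*)};x^{(0)},\dots,x^{(N-1)})$, with $x^{(*)}\in\mathbb R$ and $x^{(i)}\in\mathbb R^2$. Define

$$
Ax=\big(x^{(*)}/\kappa;\ \lambda_0x^{(0)},\dots,\lambda_{N-1}x^{(N-1)}\big),\qquad\alpha=(1;0,\dots,0),\qquad b=A\alpha .
$$

The starting vector has $x_0^{(*)}=1-M\zeta\kappa$ and $x_0^{(i)}=(\zeta,0)$ for all $i$.

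Let $J$ be the rotation of $\mathbb R^2$ through a right angle. The procedure $\mathcal A$ returns the vector with components

$$
x^{(*)}/\kappa,\qquad\lambda_ix^{(i)}-4\zeta|x^{(*)}|\frac{Jx^{(i)}}{\|x^{(i)}\|}\quad(0\le i<N),\tag{5.2}
$$

with each entry rounded to nearest. The fraction is taken to be zero if $x^{(i)}=0$. The error of $\mathcal A$ is at most $(4\sqrt N+2)\zeta\|x\|$, so (2.1) holds with $C_1=n$.

The errors in (5.2) always turn the iterate in the same direction. An algorithm which builds up speed in the first coordinate must therefore build up rotation in every plane. We shall show that the descent property (3.2) limits this rotation.

Fix an algorithm from $\Phi_+$. We measure errors in units of $\zeta$:

$$
e_k=\frac{x_k-\alpha}\zeta=(\xi_k;e_{k,0},\dots,e_{k,N-1}),\qquad g_k=Ae_k,\qquad a_{k,i}=\|e_{k,i}\|.
$$

Thus $\xi_0=-M\kappa$ and $a_{0,i}=1$. Split $F$ as

$$
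F(e_k)=\frac1\kappa\Big(1-\frac1{2\kappa}\Big)\xi_k^2+E_k,\qquad E_k=\sum_i\lambda_i\Big(1-\frac{\lambda_i}2\Big)a_{k,i}^2 .
$$

Let $k_*$ be the first index with $|\xi_k|<\frac23M\kappa$, or $\infty$ if there is none. For $k<k_*$ we have $\|g_k\|\ge\frac23M$. Since $K=O(\log^2M)$, Lemma 3.1 applies at these steps. It gives $c_k\ge\frac12$ and

$$
d_k:=F(e_k)-F(e_{k+1})\ge\tfrac14\big(c_k\|g_k\|^2+\|g_{k+1}\|^2\big).\tag{5.3}
$$

In particular $F(e_k)\le M^2\kappa+N$, and so $|\xi_k|\le1.1M\kappa$, for $k\le k_*$.

Let $T$ be the first index $k\le k_*$ with $E_k>H^{3.9}$. If there is none, put $T=k_*$. Since $E_k\ge\frac12\lambda_ia_{k,i}^2$, we have

$$
a_{k,i}\le\sqrt{2E_k/\lambda_i}\ \text{ for all }k,\qquad a_{k,i}\le3H^{2.97}\ \text{ for }k<T.\tag{5.4}
$$

Finally, define

$$
s_k=e_k-e_{k-1},\qquad\gamma_k=(1+u_k)c_k\ge\tfrac12,\qquad W_{k,i}=(Je_{k-1,i},e_{k,i}),
$$

$$
v_0=0,\qquad v_{k+1}=u_kv_k+\gamma_k .
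$$

The number $v_k$ measures the accumulated speed. The number $W_{k,i}$ is the oriented area spanned by two successive errors in the $i$th plane.

**LEMMA 5.1.** *For $k<T$ we have $\|\tilde r_k/\zeta-g_k\|\le M/10$ and*

$$
s_{k+1}=u_ks_k-\gamma_k(g_k+\eta_k),\qquad\|\eta_k\|\le M/10.\tag{5.5}
$$

*The component of $-\eta_k$ in the $i$th plane is $m_kJe_{k,i}/a_{k,i}+\epsilon_{k,i}$, where $2\le m_k\le6$ and $\|\epsilon_{k,i}\|\le1/H$. Moreover,*

$$
W_{k+1,i}\ge u_kW_{k,i}+\gamma_ka_{k,i},\qquad a_{k+1,i}\ge\tfrac12,\qquad W_{k+1,i}\ge\tfrac12v_{k+1},\tag{5.6}
$$

$$
|\xi_{k+1}-\xi_k|\le1.2Mv_{k+1},\qquad E_{k+1}-E_k+d_k\le3M^2v_{k+1}.\tag{5.7}
$$

*Proof.* Since $u_k\ge0$ and $c_k\ge\frac12$, the computed $x_{k+1}$ differs entrywise from $(1+u_k)(x_k-c_k\tilde r_k)-u_kx_{k-1}$ by at most

$$
C\zeta\gamma_k\big(|x_k|+|x_{k-1}|+|\tilde r_k|\big).
$$

Divide by $\zeta\gamma_k$, and include the rounding of (5.2) and of the subtraction of $b$. The resulting error is at most $C$ in the first coordinate. In each plane it is at most $C\zeta H^{2.97}\le1/H$, by (5.4) and $\zeta\le H^{-5}$.

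The only other error is the rotation term of (5.2). In our units its length is $m_k=4|1+\zeta\xi_k|$, which lies in $[2,6]$. Thus $\|\eta_k\|$ and $\|\tilde r_k/\zeta-g_k\|$ are at most $C+7\sqrt N\le M/10$.

Take the inner product of the $i$th component of (5.5) with $Je_{k,i}$. Since $m_k-1/H\ge1$, this gives the first inequality in (5.6). We have $W_{0,i}=0$, $a_{0,i}=1$ and $W_{k+1,i}\le a_{k,i}a_{k+1,i}$. By induction, $W_{k,i}\ge0$ and $a_{k+1,i}\ge\gamma_k\ge\frac12$. Comparison with the recurrence for $v_k$ completes (5.6).

The first coordinate of $g_k+\eta_k$ has modulus at most $1.2M$, which gives the first inequality in (5.7). The second follows from

$$
E_{k+1}-E_k+d_k=\frac1\kappa\Big(1-\frac1{2\kappa}\Big)(\xi_k^2-\xi_{k+1}^2)\le2.2M|\xi_{k+1}-\xi_k|.\qquad∎
$$

We next show that the planes retain a record of every step, whatever the later coefficients may be.

**LEMMA 5.2.** *If $0\le j<k\le T$ and $k-j\le H$, then*

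$$
\sum_{l=j}^{k-1}\gamma_ju_{j+1}\cdots u_l\le C\sqrt{E_k}\,(k-j)^{1.02}.\tag{5.8}
$$

*Proof.* Regard the computed coefficients as fixed numbers, and consider the recurrence

$$
q_{m+1}=(1+u_m-\gamma_m\lambda)q_m-u_mq_{m-1}.\tag{5.9}
$$

Let $G_{k,l}(\lambda)$ be the value at time $k$ of its solution with $q_l=0$ and $q_{l+1}=\gamma_l$. This is a polynomial of degree less than $k-l$. The left side of (5.8) equals $G_{k,j}(0)$.

We first prove that

$$
|G_{k,l}(\lambda_i)|\le a_{k,i}\qquad(j\le l<k).\tag{5.10}
$$

Fix $i$. Write $G_l=G_{k,l}(\lambda_i)$ and $\tau_l=Je_{l,i}/a_{l,i}$. Let $Y_l\in\mathbb R^2$ be the value at time $k$ of the solution of (5.9), with $\lambda=\lambda_i$, which equals $e_{l-1,i}$ and $e_{l,i}$ at times $l-1$ and $l$. By Lemma 5.1,

$$
Y_k=e_{k,i},\qquad Y_{l+1}=Y_l+G_l(m_l\tau_l+\epsilon_{l,i}).
$$

The component along $\tau_l$ of the solution defining $Y_l$ is zero at time $l$. At time $l+1$ it is $u_lW_{l,i}/a_{l,i}\ge0$. Hence $(Y_l,\tau_l)$ is a nonnegative multiple of $G_l$, and

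$$
\|Y_l+m_lG_l\tau_l\|^2\ge\|Y_l\|^2+4G_l^2 .
$$

It follows that $\|Y_{l+1}\|\ge\max(\|Y_l\|,2|G_l|)-|G_l|/H$. Start from an index $l\in[j,k)$ at which $|G_l|$ is largest. At most $H$ steps remain, so $\|Y_k\|\ge\max_l|G_l|$. This is (5.10).

Now let $\lambda\in I_i$, so that $|\lambda-\lambda_i|\le H^{-5}$. Variation of constants gives

$$
G_{k,j}(\lambda)=G_{k,j}(\lambda_i)-(\lambda-\lambda_i)\sum_{j<l<k}G_{k,l}(\lambda_i)G_{l,j}(\lambda).
$$

By induction on $k$, using (5.10) and applying (5.4) to the indices $l<k$, we obtain

$$
|G_{k,j}(\lambda)|\le a_{k,i}\big(1+H^{-5}\cdot H\cdot6H^{2.97}\big)\le2a_{k,i}\le2\sqrt{2E_k/\lambda_i}.
$$

Apply Lemma 4.1 with $t=k-j$. Since $t\le H$, every $\lambda_i$ occurring in (4.1) is an eigenvalue of $A$, and it satisfies $\lambda_i^{-1/2}\le(2t)^{1.02}$. This proves (5.8). ∎

The next lemma is the main step. It bounds the error in the planes independently of $\kappa$ and of the number of steps.

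**LEMMA 5.3.** *If $p$ is a sufficiently large absolute constant, then $E_k\le H^{3.9}$ for every index $k\le k_*$.*

*Proof.* Write $P\preceq Q$, or $Q\succeq P$, if $P\le M^CQ$ for an absolute constant $C$ which does not depend on $p$. We may assume $N\le M$. Since $H=M^p$, a relation $H^\delta\preceq1$ with a fixed $\delta>0$ is false for large $p$. We use this fact only finitely many times.

Suppose the lemma is false. Then $1\le T<\infty$, and $E_T>H^{3.9}\ge E_k$ for all $k<T$.

*Step 1. One earlier step accounts for a substantial part of $v_T$.* By (5.7), $d_{T-1}\le3M^2v_T$. Together with (5.3) this gives

$$
\lambda_i^2W_{T,i}\le\|g_{T-1}\|\,\|g_T\|\preceq v_T .
$$

For $0\le l<T$ define

$$
\pi_l=\frac{u_{l+1}\cdots u_{T-1}}{v_T},\qquad\omega_l=\gamma_l\pi_l,\qquad S_l=\omega_0+\dots+\omega_l .
$$

The recurrence for $v_k$ and (5.6) yield

$$
S_l=\pi_lv_{l+1},\qquad S_{T-1}=1,\qquad\pi_lW_{l+1,i}\ge\sum_{m\le l}\omega_ma_{m,i}.\tag{5.11}
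$$

Taking $l=T-1$, we get

$$
\lambda_i^2\sum_{l<T}\omega_la_{l,i}\preceq1\qquad\text{for every }i.\tag{5.12}
$$

Let $j_0$ be the first index with $S_{j_0}\ge\frac12$. By (5.6), $a_{l,0}a_{l+1,0}\ge\frac12v_{l+1}$. Hence, for $j_0\le l\le T-2$,

$$
(\omega_la_{l,0})(\omega_{l+1}a_{l+1,0})\ge\tfrac12\gamma_lS_l\,\omega_{l+1}\ge\tfrac18\omega_{l+1}.
$$

Take square roots and sum. The inequality of the arithmetic and geometric means, (5.12) with $i=0$, and $\omega_{j_0}\le1$ give $\sum_{l\ge j_0}\sqrt{\omega_l}\preceq1$. On the other hand, $\sum_{l\ge j_0}\omega_l\ge\frac12$. So there is an index $j\in[j_0,T)$ with

$$
\omega_j\succeq1.\tag{5.13}
$$

For $j\le l<T$ we have $\frac12\le S_l\le1$, and thus $v_{l+1}\le1/\pi_l$ and $1/v_{l+1}\le4\omega_l$. In particular,

$$
\sum_{l=j}^{T-1}v_{l+1}^{-1/2}\preceq1.\tag{5.14}
$$

*Step 2. The interval from $j$ to $T$ is short, and $E_j$ is already large.* For $j<k\le T$ put $D_k=v_{j+1}+\dots+v_k$. We shall twice use Hölder's inequality in the form

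$$
m^3\le\Big(\sum_{l=1}^mb_l^{-1/2}\Big)^2\sum_{l=1}^mb_l\qquad(b_l>0).\tag{5.15}
$$

With (5.14) it gives $(k-j)^3\preceq D_k$. Also $\gamma_ju_{j+1}\cdots u_l=\omega_j/\pi_l\ge\omega_jv_{l+1}$. By (5.13) and Lemma 5.2,

$$
(k-j)^3\preceq D_k\preceq\sqrt{E_k}\,(k-j)^{1.02}\qquad\text{if }k-j\le H.\tag{5.16}
$$

If $T>j+H$, the choice $k=j+H$ gives $H^3\preceq H^{2.97}$, which is false. Hence $t:=T-j\le H$.

Put $D=D_T$. Summing (5.7) gives

$$
E_T-E_j+\sum_{l=j}^{T-1}d_l\le3M^2D.\tag{5.17}
$$

So (5.16) implies $D\preceq(H^{1.95}+\sqrt D)\,t^{1.02}$. Since $t\le H$, it follows that

$$
D\preceq H^{1.95}t^{1.02}\le H^{2.97}.\tag{5.18}
$$

Now (5.17) shows that $E_j\ge\frac12H^{3.9}$ for large $p$. Since $E_T>E_j$, it also bounds the sum of the $d_l$. We conclude that

$$
\sum_{l=j}^{T-1}d_l\preceq D,\qquad\|g_j\|^2\ge\lambda_{N-1}E_j\succeq H^{1.86}.\tag{5.19}
$$

*Step 3. A lower bound for $D$.* Put $Q=\sum_i\lambda_i^3a_{j,i}^2$. Then $Q\ge\frac14$ and $\|g_j\|_A^2\le Q+1$. By Lemma 5.1, $\|\tilde r_j/\zeta\|\ge\frac12\|g_j\|$ and $\|\tilde r_j/\zeta\|_A^2\preceq Q$. Hence (3.1) gives $c_j\succeq\|g_j\|^2/Q$. By (5.3) and (5.19),

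$$
D\succeq d_j\succeq\|g_j\|^4/Q.\tag{5.20}
$$

By (5.12) and (5.13), $\lambda_i^2a_{j,i}\preceq1$ for all $i$. Therefore

$$
Q\preceq\sum_i\lambda_ia_{j,i}\le\sqrt N\|g_j\|\preceq\|g_j\|,
$$

and so

$$
D\succeq\|g_j\|^3\succeq H^{2.79}.\tag{5.21}
$$

*Step 4. An upper bound for $D$.* For $j\le l<T$, (5.11) gives

$$
\omega_ja_{j,i}v_{l+1}\le W_{l+1,i}\le a_{l,i}\|e_{l+1,i}-e_{l,i}\|.
$$

Multiply by $\lambda_i^{3/2}$, use $\lambda_ia_{l,i}\le\|g_l\|$, and sum the squares over $i$. With $B_l=\|s_l\|_A^2$ we obtain

$$
Qv_{l+1}^2\preceq\|g_l\|^2B_{l+1}\preceq d_lB_{l+1}.\tag{5.22}
$$

Let $f_l=\|e_l\|_A^2$ and $j<l<T$. We have

$$
2(g_l,s_{l+1})=f_{l+1}-f_l-B_{l+1},\qquad2(g_l,s_l)=f_l-f_{l-1}+B_l .
$$

The inner product of (5.5) with $2g_l$ therefore gives

$$
B_{l+1}+u_lB_l=(f_{l+1}-f_l)+u_l(f_{l-1}-f_l)+2\gamma_l(g_l,g_l+\eta_l).
$$

By (5.3) and the definition of $F$, $|f_{m+1}-f_m|\le5d_m$ for $m<T$. Since $\|\eta_l\|\le\|g_l\|$, the last term is at most $16(1+u_l)d_l$. Dividing by $1+u_l$, we find

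$$
\min(B_l,B_{l+1})\le21(d_{l-1}+d_l).
$$

Apply (5.22) at $l-1$ or at $l$, according to which of $B_l$ and $B_{l+1}$ is smaller. The result is

$$
\sqrt Q\,\min(v_l,v_{l+1})\preceq d_{l-1}+d_l .
$$

Now use (5.15) for the $t-1$ numbers $\min(v_l,v_{l+1})$, $j<l<T$. By (5.14), (5.19) and (5.20),

$$
(t-1)^3\preceq D/\sqrt Q\preceq D^{3/2}/\|g_j\|^2\preceq D^{3/2}H^{-1.86}.
$$

The last quantity is $\succeq1$ by (5.21). Hence $t\preceq D^{1/2}H^{-0.62}$. Substitution in (5.18) gives $D^{0.49}\preceq H^{1.3176}$, and so

$$
D\preceq H^{2.69}.
$$

Together with (5.21) this says that $H^{0.1}\preceq1$, which is false for large $p$. ∎

We can now prove the main result.

**THEOREM 5.1.** *There are absolute constants $a$ and $M_0$ with the following property. Let $M$ and $\kappa$ be powers of two satisfying (5.1). The system of Example 5.1 has order $n=O(\log^2M)$ and condition number $\kappa$, its procedure satisfies (2.1) with $C_1=n$, and*

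$$
M\zeta\kappa\|\alpha\|_A\le\|x_0-\alpha\|_A\le1.01M\zeta\kappa\|\alpha\|_A .
$$

*With this procedure, every algorithm from $\Phi_+$ satisfies*

$$
\frac{\|x_k-\alpha\|_A}{\|\alpha\|_A}\ge\tfrac23M\zeta\kappa,\qquad\frac{\|x_k-\alpha\|}{\|\alpha\|}\ge\tfrac23M\zeta\kappa\qquad(0\le k\le\kappa/M^a).\tag{5.23}
$$

*The first index $k$ with $\|x_k-\alpha\|_A\le\frac12\|x_0-\alpha\|_A$ satisfies*

$$
\kappa/M^a<k\le17\kappa.\tag{5.24}
$$

*Proof.* The initial bounds follow from $\|\alpha\|_A=\kappa^{-1/2}$ and $M^2\kappa\le\|e_0\|_A^2\le M^2\kappa+N$.

By Lemma 5.3, $T=k_*$. For $k<k_*$, (5.6) and (5.4) give

$$
v_{k+1}\le2a_{k,0}a_{k+1,0}\le4H^{3.9}.
$$

By (5.7), each of these steps changes $\xi_k$ by at most $4.8MH^{3.9}$. To reach the index $k_*$, it must change by more than $\frac13M\kappa$. Hence

$$
k_*>\frac{\kappa}{15H^{3.9}}\ge\frac\kappa{H^5}=\frac\kappa{M^a}.
$$

For $k<k_*$, the first coordinate alone gives (5.23). This also proves the left inequality in (5.24). The right inequality follows from Theorem 3.1, since $K\zeta\kappa\le\varepsilon_0$ and $\varepsilon_0^{-1}K\le M/2$. ∎

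The theorem excludes considerably more than (1.1).

**COROLLARY 5.1.** *For every $s\in(0,1)$ there is an $\varepsilon>0$ with the following property. Let $C(n)\le\exp(o(\sqrt n))$; for instance, let $C(n)$ be a polynomial. Then no algorithm from $\Phi_+$ satisfies*

$$
\|x_k-\alpha\|_A\le C(n)\max\big\{\zeta\kappa^{1+\varepsilon}\|\alpha\|_A,\ e^{-k/\kappa^s}\|x_0-\alpha\|_A\big\}\tag{5.25}
$$

*for all $k$, all precisions, all systems and starting vectors, and all procedures obeying (2.1) with $C_1=n$. This remains true if $\zeta$ is required to be smaller than a prescribed positive function of $n$ and $\kappa$. In particular, (1.1) fails in the same sense for every algorithm from $\Phi_+$.*

*Proof.* Choose an integer $q$ with $q(1-s)\ge a+1$, and put $\varepsilon=1/(2q)$. Apply Theorem 5.1 with $\kappa=M^q$, any sufficiently small $\zeta$, and $k=\kappa/M^a$. Then $k/\kappa^s\ge M$ and $\kappa^\varepsilon=\sqrt M$. So (5.23) and (5.25) would give

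$$
\tfrac23M\le C(n)\max\{\sqrt M,\ 1.01Me^{-M}\}.
$$

Since $n=O(\log^2M)$, we have $C(n)\le M^{o(1)}$, and this is false for large $M$. Finally, (1.1) implies (5.25) with $s=\frac12$ and the constant $\max(2,C(n))$. ∎

## 6. FINAL COMMENTS

When $K\zeta\kappa$ is small, the algorithms from Φ do attain the accuracy required in (1.1), by Lemma 3.1. Theorem 5.1 shows that under hypothesis (2.1), no choice of nonnegative coefficients guarantees that they approach it at an accelerated rate.

The three-term form and the recomputed residual do not by themselves cause the delay. Let $\|A\|=1$ and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and use the constant coefficients $c_k=2/(1+\kappa^{-1})$ and $u_k=q^2$. A perturbation made in one step is then magnified by at most $(j+1)q^j$ after $j$ further steps, and these factors sum to at most $\kappa$. Rounding therefore contributes only $O(K\zeta\kappa)\max_k\|x_k\|$ to the Euclidean error, while the unperturbed error decays with the asymptotic factor $q$; compare [11]. What this iteration lacks is property (3.2), that each step achieves a fixed fraction of the decrease of steepest descent. That property makes the algorithms from Φ safe, and it is also the source of our lower bound.

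The result has three limitations.

(i) The proof uses $u_k\ge0$. We have not proved the lower bound for all of Φ. In particular, the algorithm of [12, Example 4.1] is covered only after negative quotients are replaced by zero. Algorithms with updated residuals or iterative refinement lie outside Φ and are not covered.

(ii) The errors in (5.2) are correlated on purpose. The theorem limits what can be deduced from backward stability of the product. It makes no claim about the usual row-by-row product or about typical rounding errors.

(iii) We have not tried to reduce the exponent $a$, and the example is far beyond the range of double precision.

We end with the question suggested by the first and last of these.

**PROBLEM 6.1.** Does Theorem 5.1, possibly with a different example, hold for the whole class Φ? What is the best possible dependence of the lower bound on $M$?
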